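# Short Proofs of the Minimax Regret Bounds for Label Efficient Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cesa-Bianchi, Lugosi, and Stoltz showed that the optimal regret of a forecaster with $N$ actions, who may look at only $m$ out of $n$ outcomes, is of order $n\sqrt{(\ln N)/m}$. We give short proofs of both halves of this result, with no loss in the constants. The upper bounds follow from a one-line identity for the exponentiated regret against an action divided by the probability of that action. The lower bound follows from one application of the Cauchy–Schwarz inequality. Neither Bernstein's inequality nor Fano's lemma is used. We also show that one statement of the original paper, on the expected regret against non-oblivious adversaries, needs a different learning rate, and we prove it with that correction.**

***Index Terms*— label efficient prediction, exponential weights, supermartingales, minimax lower bounds**

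## I. Introduction

In label efficient prediction, a model due to Helmbold and Panizza [2], a forecaster competes with the best of $N$ constant actions while seeing only the outcomes it asks for. The main result of Cesa-Bianchi, Lugosi, and Stoltz [1] (see also [3, Chapter 6]) is that $m$ queries in $n$ rounds lead to an optimal regret of order $n\sqrt{(\ln N)/m}$. It consists of an upper bound in expectation, an upper bound with high probability, and a lower bound [1, Theorems 1, 2, and 13]. These correspond to Theorems 1, 2, and 4 below. Hannan consistency is derived in [1] from the high-probability bound alone, so that derivation applies unchanged. We do not treat the refinements for small losses.

The original high-probability proof starts from a deterministic regret inequality for estimated losses. It returns to the true losses through two uses of Bernstein's inequality for martingales and one of the Hoeffding–Azuma inequality. Audibert and Bubeck [4] later revisited the upper bounds, again combining a deterministic inequality with concentration. The original lower bound uses a decomposition of randomized forecasters, a theorem on stopping times, and a generalized Fano lemma. Gerchinovitz, Ménard, and Stoltz [5] point out, without giving details, that a single application of their version of Fano's inequality would suffice.

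Here we work directly with the realized regret. The high-probability bound comes from one supermartingale per action, in which the random action and the random query contribute factors whose first-order terms cancel. The lower bound needs only the second moment of a product of independent variables. Beyond convexity and Markov's inequality, the three theorems rely on just the two textbook facts of Appendix I.

Several ingredients have precedents. Our identity rearranges the usual telescoping of exponential weights. The closest analysis we know is that of Foster, Rakhlin, Sekhari, and Sridharan [6], who build on Lattimore and Szepesvári [7] and obtain high-probability bounds from an exponential moment of estimated differences with the comparator. Luo and Schapire [8] avoid Azuma's inequality under full information by putting the realized regret in the potential. In the lower bound, the random outcomes are those of [1]. The Cauchy–Schwarz step is a known chi-square bound for multiple testing (see Guntuboyina [9, Example II.8], who credits the underlying general inequality to Gushchin), and we prove it in place. Our contribution is to show that these elementary steps suffice for the full result.

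## II. The model

There are $N\ge2$ actions, an outcome space $\mathcal Y$, and a loss function $\ell$ with values in $[0,1]$. In round $t=1,\dots,n$ the environment secretly selects $y_t\in\mathcal Y$. The forecaster then picks an action $I_t$ and decides whether to query $y_t$. It learns nothing about outcomes it does not query. The query budget is $m\le n$.

The environment may base $y_t$ on all earlier actions and queries. It is called *oblivious* if it fixes $y_1,\dots,y_n$ in advance. We write $\ell_{i,t}=\ell(i,y_t)$ and define the regrets

$$R_{i,t}=\sum_{\tau=1}^t\bigl(\ell_{I_\tau,\tau}-\ell_{i,\tau}\bigr),\qquad R_t=\max_{i=1,\dots,N}R_{i,t}.$$

The symbol $\mathbb E_t$ denotes expectation given the first $t-1$ rounds and $y_t$.

## III. Analysis of the label efficient forecaster

We study the forecaster of [1], recalled in Figure 1.

> **Parameters:** $0<\varepsilon\le1$ and $\eta>0$. Put $\beta=\eta/\varepsilon$ and $p_{i,1}=1/N$.
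>
> In round $t=1,\dots,n$:
>
> (1) independently draw $I_t$ from $(p_{1,t},\dots,p_{N,t})$ and a Bernoulli variable $Z_t$ of mean $\varepsilon$;
>
> (2) play $I_t$, and query $y_t$ if $Z_t=1$;
>
> (3) set $\displaystyle p_{i,t+1}=\frac{p_{i,t}\,e^{-\beta Z_t\ell_{i,t}}}{\sum_jp_{j,t}\,e^{-\beta Z_t\ell_{j,t}}}$ for every $i$.

Fig. 1. Exponential weights with random queries.

The whole analysis concerns the quantities

$$M_{i,t}=\frac{e^{\eta R_{i,t}}}{p_{i,t+1}} .$$

Clearly $M_{i,0}=N$ and $M_{i,t}\ge e^{\eta R_{i,t}}$. For fixed $i$ and $t$, write $r_j=\ell_{j,t}-\ell_{i,t}\in[-1,1]$. The update rule gives

$$\frac{M_{i,t}}{M_{i,t-1}}=e^{\eta r_{I_t}}\sum_{j=1}^Np_{j,t}\,e^{-\beta Z_tr_j}.\tag{1}$$

We take logarithms in (1) to bound expectations, and powers to bound probabilities.

*Theorem 1:* Let $B=(\ln N)/\eta+n\eta/(8\varepsilon)$. Against any environment,

$$\max_i\mathbb E R_{i,n}\le B\qquad\text{and}\qquad\mathbb ER_n\le2B .$$

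In particular, take $\varepsilon=m/n$, so that $m$ labels are queried on average, and let $\eta_0=\sqrt{2m\ln N}/n$. Then

(a) for $\eta=\eta_0$, we have $\max_i\mathbb ER_{i,n}\le\frac58\,n\sqrt{2(\ln N)/m}$;

(b) for $\eta=2\eta_0$, we have $\mathbb ER_n\le n\sqrt{2(\ln N)/m}$.

PROOF. The logarithm of (1) reads

$$\ln\frac{M_{i,t}}{M_{i,t-1}}=C_t+\beta(Z_t-\varepsilon)\ell_{i,t},\qquad C_t=\eta\,\ell_{I_t,t}+\ln\sum_jp_{j,t}e^{-\beta Z_t\ell_{j,t}}.\tag{2}$$

By Hoeffding's lemma (Lemma 6),

$$\mathbb E_tC_t=\varepsilon\Bigl(\beta\sum_jp_{j,t}\ell_{j,t}+\ln\sum_jp_{j,t}e^{-\beta\ell_{j,t}}\Bigr)\le\frac{\varepsilon\beta^2}8.\tag{3}$$

Hence $\eta\,\mathbb ER_{i,n}\le\mathbb E\ln M_{i,n}\le\ln N+n\varepsilon\beta^2/8=\eta B$. (This first part is the standard argument.)

Now let $\Phi_t=\sum_iM_{i,t}$ and $q_i=M_{i,t-1}/\Phi_{t-1}$. By (2) and the same lemma,

$$\begin{aligned}\ln\frac{\Phi_t}{\Phi_{t-1}}&=C_t+\ln\sum_iq_ie^{\beta(Z_t-\varepsilon)\ell_{i,t}}\\&\le C_t+\beta(Z_t-\varepsilon)\sum_iq_i\ell_{i,t}+\frac{\beta^2(Z_t-\varepsilon)^2}8 .\end{aligned}$$

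The last expression has conditional mean at most $\varepsilon\beta^2/4$. Since $\Phi_0=N^2$, we get $\eta\,\mathbb ER_n\le\mathbb E\ln\Phi_n\le2\eta B$. Statements (a) and (b) follow by substitution. ∎

*Remark 1.1:* Theorem 1 of [1] states that $\mathbb ER_n\le n\sqrt{2(\ln N)/m}$ for $\eta=\eta_0$. Its proof bounds $\max_i\mathbb ER_{i,n}$, which equals $\mathbb ER_n$ for oblivious environments, and part (a) improves that bound. For non-oblivious environments the statement with $\eta=\eta_0$ is false, as Appendix II shows. Part (b) restores it, with the same constant, by doubling $\eta$.

### A. A bound with high probability

The next theorem keeps the parameters of [1, Theorem 2] and lowers its constants $2$ and $6$ to $1$ and $4$. When $\varepsilon=0$, the forecaster makes no query and no update.

*Theorem 2:* Let $\delta\in(0,1)$, and run the forecaster with

$$\varepsilon=\max\Bigl\{0,\frac{m-\sqrt{2m\ln(4/\delta)}}n\Bigr\},\qquad\eta=\sqrt{\frac{2\varepsilon\ln N}n}.$$

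Against any environment, with probability at least $1-\delta/2$, it makes at most $m$ queries and

$$\max_{t\le n}R_t\le n\sqrt{\frac{\ln N}m}+4n\sqrt{\frac{\ln(4N/\delta)}m}.$$

One lemma is needed. It holds for all $\varepsilon\in(0,1]$ and $\eta>0$.

*Lemma 3:* For every $s\ge\beta$,

$$\mathbb P\Bigl[\max_{t\le n}R_t>\frac{\ln N}\eta+2ns\Bigr]\le Ne^{-n\varepsilon s^2/2}.$$

PROOF. As $R_t\le n$, we may assume $s\le1$. Fix $i$, and put $\theta=s/\beta\ge1$ and $a_\pm=\sum_jp_{j,t}e^{\pm sr_j}$. Raise (1) to the power $\theta$, noting that $\theta\eta=\varepsilon s$. The conditional independence of $I_t$ and $Z_t$, and Jensen's inequality for $x^\theta$ and then for $x^\varepsilon$, give

$$\begin{aligned}\mathbb E_t\Bigl(\frac{M_{i,t}}{M_{i,t-1}}\Bigr)^{\theta}&\le\mathbb E_t\bigl[e^{\varepsilon sr_{I_t}}\bigr]\;\mathbb E_t\Bigl[\sum_jp_{j,t}e^{-sZ_tr_j}\Bigr]\\&\le a_+^{\varepsilon}\,(1-\varepsilon+\varepsilon a_-)\\&\le e^{\varepsilon(a_++a_--2)}\le e^{3\varepsilon s^2/2}.\end{aligned}$$

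The last line uses $x\le e^{x-1}$ and $a_++a_-\le2\cosh s\le2+3s^2/2$.

Thus $(M_{i,t}/N)^\theta e^{-3t\varepsilon s^2/2}$ is a positive supermartingale starting at $1$. If $R_{i,t}>(\ln N)/\eta+2ns$ for some $t\le n$, then it exceeds $e^{2n\varepsilon s^2-3n\varepsilon s^2/2}=e^{n\varepsilon s^2/2}$ at that time. By Ville's inequality (Lemma 7), this has probability at most $e^{-n\varepsilon s^2/2}$. Sum over $i$. ∎

PROOF OF THEOREM 2. Let $S=\sum_tZ_t$. Whenever $n\varepsilon=(1-u)m$ with $0<u<1$, Markov's inequality for $(1-u)^{-S}$ gives the usual Chernoff bound

$$\mathbb P[S>m]\le(1-u)^m\Bigl(1+\frac{\varepsilon u}{1-u}\Bigr)^n\le\bigl((1-u)e^u\bigr)^m\le e^{-mu^2/2}.\tag{4}$$

Take $u=\sqrt{2\ln(4/\delta)/m}$. If $u\ge1$ there are no queries. Otherwise (4) shows that the budget is exceeded with probability at most $\delta/4$.

If $u>1/2$, the claimed regret bound is larger than $n$ and holds trivially. Otherwise $n\varepsilon\ge m/2$, and we apply Lemma 3 with

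$$s=\sqrt{\frac{2\ln(4N/\delta)}{n\varepsilon}}\ \ge\ \sqrt{\frac{2\ln N}{n\varepsilon}}=\beta .$$

The failure probability is at most $\delta/4$. Moreover $(\ln N)/\eta\le n\sqrt{(\ln N)/m}$ and $2ns\le4n\sqrt{\ln(4N/\delta)/m}$. ∎

## IV. A matching lower bound

Theorem 13 of [1] gives the lower bound $c\,n\sqrt{\ln(N-1)/m}$ for $m\ge\frac{20e}{1+e}\ln(N-1)$, where

$$c=\frac{\sqrt e}{(1+e)\sqrt{5(1+e)}}=0.1028\ldots$$

We obtain the constant $(\sqrt2-1)/4=0.1035\ldots$ on a larger range of $m$.

*Theorem 4:* Let $\mathcal Y=\{-1,1\}^{\mathbb N}$ and $\ell(i,y)=(1-y(i))/2$. For every $N\ge2$, every $\gamma\in[0,1]$, and every randomized forecaster that uses the actions $1,\dots,N$ and makes at most $m$ queries,

$$\sup_{y_1,\dots,y_n}\mathbb ER_n\ge\frac{n\gamma}2\Biggl(1-\sqrt{\frac{(1+\gamma^2)^m}N}\Biggr).\tag{5}$$

In particular, if $m\ge\frac12\ln(N-1)$, then

$$\sup_{y_1,\dots,y_n}\mathbb ER_n\ge\frac{\sqrt2-1}4\;n\sqrt{\frac{\ln(N-1)}m}.$$

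PROOF. Set all coordinates beyond the $N$th to $1$, and view outcomes as points of $\{-1,1\}^N$. Under $\mathbb Q_i$, let the outcomes $Y_1,Y_2,\dots$ be i.i.d., independent of the forecaster's randomization, with

$$\mathbb Q_i[Y_t=y]=2^{-N}\bigl(1+\gamma y(i)\bigr).$$

Action $i$ then has mean loss $(1-\gamma)/2$, and every other action has mean loss $1/2$. Since $I_t$ is independent of $Y_t$,

$$\sup_{y_1,\dots,y_n}\mathbb ER_n\ge\frac1N\sum_i\mathbb E_{\mathbb Q_i}R_{i,n}=\frac\gamma2\sum_{t=1}^n\Bigl(1-\frac1N\sum_i\mathbb Q_i[I_t=i]\Bigr).\tag{6}$$

To bound the right-hand side we may condition on the forecaster's randomization, and so take the forecaster to be deterministic. Let it spend any unused queries after round $n$, so that it receives a list $X$ of exactly $m$ answers.

A possible list $x=(x_1,\dots,x_m)$ determines the forecaster's entire behavior, including its actions $I_t(x)$ and its query times $t_1<\dots<t_m$. The event $\{X=x\}$ is therefore $\{Y_{t_1}=x_1,\dots,Y_{t_m}=x_m\}$, and

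$$\mathbb Q_i[X=x]=2^{-Nm}\Lambda_i(x),\qquad\Lambda_i(x)=\prod_{k=1}^m\bigl(1+\gamma x_k(i)\bigr).$$

Let $\mathbb E_U$ denote the uniform average over $x$. By the Cauchy–Schwarz inequality,

$$\sum_i\mathbb Q_i[I_t=i]=\mathbb E_U\Lambda_{I_t(x)}(x)\le\Bigl(\sum_i\mathbb E_U\Lambda_i^2\Bigr)^{1/2}=\sqrt{N(1+\gamma^2)^m}.\tag{7}$$

Substituting in (6) proves (5). For the second claim take $\gamma^2=\ln(N-1)/(2m)$, so that $(1+\gamma^2)^m\le\sqrt{N-1}\le N/2$. ∎

This completes the proof of the main result. The same computations give matching bounds under a strict budget, and they identify the leading constant for oblivious environments.

*Corollary 5:* Let $V$ be the minimax value of $\mathbb ER_n$, for the worst loss function, over forecasters that never exceed $m$ queries. If $n\ge m\ge\frac12\ln N$, then for both oblivious and general environments,

$$\frac n{18}\sqrt{\frac{\ln N}m}\le V\le5n\sqrt{\frac{\ln N}m}.$$

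For oblivious environments, as $N\to\infty$ and $m/\ln N\to\infty$,

$$V=(1+o(1))\,n\sqrt{\frac{\ln N}{2m}} .$$

PROOF. For the upper bounds, run the forecaster with $\varepsilon=(1-u)m/n$ and $\eta=\sqrt{8\varepsilon(\ln N)/n}$, for which $B=n\sqrt{(\ln N)/(2(1-u)m)}$. Suppress all queries after the $m$th. By (4), this adds at most $2ne^{-mu^2/2}$ to the bounds of Theorem 1. The choice $u=1/2$, together with $e^{-m/8}\le2/\sqrt{em}$, gives the constant $5$. The choice $u=m^{-1/4}$ gives the asymptotic upper bound.

The constant $1/18$ follows from (5) with $\gamma^2=(\ln N)/(2m)$, because $(1-2^{-1/4})/\sqrt8>1/18$.

Finally, fix $b>1$ and let $\gamma=b^{-1}\sqrt{2(\ln N)/m}$, which tends to $0$. Then

$$\mathbb E_U\Lambda_i^b=\Bigl(1+\tfrac12b(b-1)\gamma^2+O(\gamma^4)\Bigr)^m=N^{1-1/b+o(1)}.$$

Using the exponent $b$ instead of $2$ in (7), we find

$$\frac1N\sum_i\mathbb Q_i[I_t=i]\le\frac1N\Bigl(\sum_i\mathbb E_U\Lambda_i^b\Bigr)^{1/b}=N^{-(1-1/b)^2+o(1)}\to0 .$$

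So (6) gives $V\ge(1-o(1))\,n\gamma/2$. Let $b$ decrease to $1$. ∎

## Appendix I. Two standard facts

*Lemma 6 (Hoeffding [10]):* If $\xi$ takes values in $[0,1]$, then $\ln\mathbb Ee^{\lambda\xi}\le\lambda\,\mathbb E\xi+\lambda^2/8$ for all real $\lambda$.

PROOF. The left-hand side vanishes at $\lambda=0$, where its derivative is $\mathbb E\xi$. Its second derivative is the variance of $\xi$ under a tilted law, and is therefore at most $1/4$. ∎

*Lemma 7 (Ville [11]):* If $W_0=1,W_1,\dots,W_n$ is a nonnegative supermartingale, then $\mathbb P[\max_tW_t\ge x]\le1/x$ for all $x>0$.

PROOF. Stop the process when it first reaches $[x,\infty)$, or at time $n$. The stopped value has mean at most $1$, and Markov's inequality applies. ∎

## Appendix II. A counterexample for the original learning rate

This appendix justifies Remark 1.1 and is not used in the proofs above.

*Proposition 8:* There are $N$, $m\le n$, a loss function, and a non-oblivious environment for which the forecaster with $\varepsilon=m/n$ and $\eta=\eta_0$ has $\mathbb ER_n>n\sqrt{2(\ln N)/m}$.

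PROOF. Let the outcomes be loss vectors in $\{0,1\}^N$. Fix $N$, and for a large integer $k$ put $m=k^4$, $n=k^5$, and $T=n-k^4$. Then

$$\varepsilon=1/k,\qquad\beta=k^{-2}\sqrt{2\ln N},\qquad\eta=k^{-3}\sqrt{2\ln N},$$

and the claim becomes $\eta\,\mathbb ER_n>2\ln N$.

In the first $T$ rounds all losses are independent fair bits. The environment then picks an action $J$ minimizing $p_{j,T+1}$, which it can compute from the past queries. In the remaining rounds it gives loss $0$ to $J$ and loss $1$ to all other actions.

By Jensen's inequality, the expression for $\mathbb E_tC_t$ in (3) is nonnegative. Since $J$ is known after round $T$, (2) gives $\mathbb E\ln M_{J,n}\ge\mathbb E\ln M_{J,T}$. Therefore

$$\eta\,\mathbb ER_n\ge\eta\,\mathbb ER_{J,T}+\mathbb ED,\qquad D=\ln\frac{p_{J,n+1}}{p_{J,T+1}}\ge0 .$$

Up to time $T$, each $R_{i,t}$ is a martingale with increments in $[-1,1]$. Hence $\eta\,\mathbb E|R_{J,T}|\le\eta N\sqrt n\to0$ as $k\to\infty$.

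The probability $p_{j,T+1}$ is proportional to $\exp\bigl(\beta\sum_{t\le T}Z_t(\tfrac12-\ell_{j,t})\bigr)$, and $m^{-1}\sum_{t\le T}Z_t\to1$ in probability. By the central limit theorem, applied given the $Z_t$, the $N$ exponents converge in law to independent centered Gaussians $G_1,\dots,G_N$ of variance $(\ln N)/2$.

The last $k^4$ rounds multiply the odds against $J$ by $\exp(-\beta\sum_{t>T}Z_t)$. This factor tends to $0$ in probability, because $k^{-3}\sum_{t>T}Z_t\to1$. Thus $p_{J,n+1}\to1$ in probability, and $D$ converges in law to

$$D_N=\ln\sum_je^{G_j}-\min_jG_j\ \ge0 .$$

By Fatou's lemma, $\liminf_k\eta\,\mathbb ER_n\ge\mathbb ED_N$.

Now let $N\to\infty$. The sum $\sum_je^{G_j}$ has mean $N^{5/4}$ and variance at most $N^2$, so its ratio to $N^{5/4}$ tends to $1$ in probability. The maximum of $N$ independent standard Gaussians, divided by $\sqrt{2\ln N}$, also tends to $1$ in probability, and hence so does $-\min_jG_j/\ln N$. It follows that $D_N/\ln N\to9/4$ in probability. By Fatou's lemma again, $\mathbb ED_N>2\ln N$ for large $N$.

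Choose such an $N$, and then a large $k$. Fixing the fair bits at their most favorable values makes the environment deterministic. ∎
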